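\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cop}{\mathcal{COP}^p}
\newcommand{\cp}{\mathcal{CP}^p}
\newcommand{\ca}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\hy}{\hat{\mathbf y}}
\newcommand{\btau}{\boldsymbol\tau}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{A short proof of the criterion of uniform LP duality for linear copositive problems}
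\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform LP duality of a conic system means that every linear cost function bounded below on the feasible set has a dual optimal solution with no duality gap. Kostyukova, Tchemisova and Dudina characterized the copositive systems with this property by finitely many inclusions involving immobile indices.

In this paper, we give a short, self-contained proof of their criterion in full generality. The dual solution comes from one separation of a compact convex set from a finitely generated cone. The proof needs no minimally active feasible solution, no Slater-type point, no discretization theorem, and no duality theorem.
\end{abstract}

\section{Introduction}

Linear conic optimization extends Linear Programming (LP) by allowing a general convex cone in place of the non-negative orthant. In Copositive Programming (CoP), the cone consists of the symmetric matrices whose quadratic forms are non-negative on that orthant. Many hard quadratic and combinatorial problems can be written in this form (see the survey \cite{Bomze}).

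The duality theorem of LP does not survive this extension: the Lagrange dual may have a different optimal value, or no optimal solution. A constraint system for which neither defect occurs, whenever the primal value is finite, is said to yield {\it uniform LP duality}. Duffin, Jeroslow and Karlovitz \cite{Duffin} characterized this property for linear semi-infinite systems. Pataki \cite{Pataki} found conditions that characterize it for semidefinite systems and, more generally, for systems over nice cones.

For copositive systems, Kostyukova, Tchemisova and Dudina \cite{Source} showed that Pataki's conditions are not sufficient, and obtained an exact criterion \cite[Theorem~1]{Source}. Their proof draws on the theory of immobile indices developed in \cite{KTD,Faces}. It passes to a regularized semi-infinite problem, uses a minimally active feasible solution as a Slater-type point, reduces the problem to a finite one by a theorem of Levin \cite{Levin}, and applies LP duality. We know of no other proof.

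Our aim is to prove the same criterion from elementary convexity alone. We work with the faces of the standard simplex that contain no immobile index. Their union is compact, so separation gives multipliers of Fritz John type. The multiplier of the cost function cannot vanish, since otherwise one of these faces would contain an immobile index. This replaces the construction of special feasible points, the discretization, and the use of LP duality. Two short first-order arguments are taken from \cite{Faces}, and we prove them in full.

Section 2 fixes the notation and contains two elementary lemmas. The criterion is stated and proved in section 3 and illustrated in section 4. Section 5 compares the proof with the earlier one and gives the origin of its ingredients. Section 6 concludes the paper.

\section{Problem statement and preliminary results}

For a subset $B$ of a finite-dimensional space, $\conv B$ is its convex hull, and $\cone B$ is the set of its finite non-negative combinations, including the empty combination $\mathbf 0$. We use the following textbook facts (see \cite[sections 11 and 17--19]{Rock}).
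\begin{itemize}
\item If $B$ is compact, then $\conv B$ is compact and is the convex hull of its extreme points, all of which lie in $B$.
\item A finitely generated cone is closed.
\item If a non-empty compact convex set $W$ is disjoint from a non-empty closed convex cone $Q$, then there is a vector $\bz$ with $\bz^\top\bw<0\le \bz^\top\bq$ for all $\bw\in W$ and $\bq\in Q$.
\end{itemize}

Our notation follows \cite{Source}. Let $P:=\{1,\dots,p\}$, let $\be_k$, $k\in P$, be the standard basis of $\R^p$, and put
$$T:=\Bigl\{\bt\in\R^p_+:\ \sum_{k\in P}t_k=1\Bigr\},\qquad P_+(\bt):=\{k\in P:\ t_k>0\}.$$
In the space $\mathcal S^p$ of real symmetric $p\times p$ matrices with the inner product $A\bullet B:={\rm trace}(AB)$, the cones of copositive and completely positive matrices are
$$\cop:=\{D\in\mathcal S^p:\ \bt^\top D\bt\ge0\ \ \forall\bt\in T\},\qquad \cp:=\cone\{\bt\bt^\top,\ \bt\in T\}.$$
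Given $A_0,\dots,A_n\in\mathcal S^p$ and $\bc\in\R^n$, set $\ca(\bx):=A_0+\sum_{m=1}^n x_mA_m$ and consider the pair of problems
\begin{align*}
\mathbf P:&\qquad \min\ \bc^\top\bx\quad\mbox{s.t. }\ \ca(\bx)\in\cop,\\
\mathbf D:&\qquad \max\ -U\bullet A_0\quad\mbox{s.t. }\ U\bullet A_m=c_m,\ m=1,\dots,n;\ \ U\in\cp.
\end{align*}
Their optimal values, attained or not, are denoted by $Val(\mathbf P)$ and $Val(\mathbf D)$. Throughout the paper, the system $\ca(\bx)\in\cop$ is {\it consistent}, that is, the closed convex set
$$X:=\{\bx\in\R^n:\ \ca(\bx)\in\cop\}$$
is non-empty.

\begin{definition}
The system $\ca(\bx)\in\cop$ yields uniform LP duality if, for each $\bc$ with $Val(\mathbf P)>-\infty$, the problem $(\mathbf D)$ has an optimal solution and $Val(\mathbf D)=Val(\mathbf P)$.
\end{definition}

We number the coordinates of $\R^{n+1}$ from $0$ to $n$ and write $\hx:=(1,\bx^\top)^\top$ for $\bx\in\R^n$. A vector $\bd\in\R^{n+1}$ is called {\it valid} if $\hx^\top\bd\ge0$ for all $\bx\in X$. Denote
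$$\bu:=(1,0,\dots,0)^\top,\quad \ba(\bt):=(\bt^\top A_m\bt,\ m=0,\dots,n)^\top,\quad K:=\cone\{\ba(\bt),\ \bt\in T\}.$$
Since $\hx^\top\bu=1$ and $\hx^\top\ba(\bt)=\bt^\top\ca(\bx)\bt$, the vector $\bu$ and all vectors of $K$ are valid. The first lemma restates the definition in these terms.

\begin{lemma}\label{L1}
The system $\ca(\bx)\in\cop$ yields uniform LP duality iff $K$ contains every vector $\bd$ such that $\inf_{\bx\in X}\hx^\top\bd=0$.
\end{lemma}
{\bf Proof.} The cone $K$ is the image of $\cp$ under the map $U\mapsto(U\bullet A_m,\ m=0,\dots,n)^\top$. Thus $(\mathbf D)$ has a feasible solution of value $v$ iff $(-v,\bc^\top)^\top\in K$. In that case $v\le Val(\mathbf P)$, because vectors of $K$ are valid. Hence uniform LP duality means that $K$ contains all vectors $(-Val(\mathbf P),\bc^\top)^\top$ with $Val(\mathbf P)$ finite. These are exactly the vectors $\bd$ in the statement. $\ \Box$

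\vspace{3mm}

Next we recall the first-order optimality condition on the simplex. Let $D\in\mathcal S^p$, let $\bt$ minimize the quadratic form of $D$ over $T$, and put $\mu:=\bt^\top D\bt$. Then
\begin{equation}\label{FO}
\be_k^\top D\bt\ge\mu\ \ \forall k\in P;\qquad \bs^\top D\bt=\mu\ \ \forall\bs\in T\mbox{ with }P_+(\bs)\subset P_+(\bt).
\end{equation}
Indeed, the derivative of the form at $\bt$ in the feasible direction $\be_k-\bt$ is $2(\be_k^\top D\bt-\mu)$, which gives the inequalities. Since $\sum_k t_k(\be_k^\top D\bt-\mu)=0$, they are equalities for $k\in P_+(\bt)$, which gives the second assertion.

The set of (normalized) {\it immobile indices} is the compact set
$$T_{im}:=\{\bt\in T:\ \bt^\top\ca(\bx)\bt=0\ \ \forall\bx\in X\}.$$
Let $\btau(j)\in T_{im}$, $j\in J$, be the vertices (extreme points) of $\conv T_{im}$, with $J=\emptyset$ if $T_{im}=\emptyset$. For $k\in P$ and $j\in J$, put
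$$\bb(k,j):=(\be_k^\top A_m\btau(j),\ m=0,\dots,n)^\top,\quad\mbox{so that}\quad \hx^\top\bb(k,j)=\be_k^\top\ca(\bx)\btau(j).$$

\begin{lemma}\label{L2}
All vectors $\bb(k,j)$ are valid, and the set $J$ is finite.
\end{lemma}
{\bf Proof.} For $\bx\in X$, relations (\ref{FO}) hold with $D=\ca(\bx)$, $\bt=\btau(j)$ and $\mu=0$. This proves validity.

Suppose that two distinct vertices $\bs,\bt$ satisfy $P_+(\bs)=P_+(\bt)$. By (\ref{FO}), $\bs^\top\ca(\bx)\bt=0$ for every $\bx\in X$, so the form of $\ca(\bx)$ vanishes on the span of $\bs$ and $\bt$. Then $\bt\pm\varepsilon(\bs-\bt)\in T_{im}$ for small $\varepsilon>0$, which is impossible for a vertex $\bt$. Hence the subsets $P_+(\btau(j))$ of $P$ are distinct, and $J$ is finite. $\ \Box$

\vspace{3mm}

The criterion involves the following sets, defined for $j\in J$ and $k\in P$:
\begin{gather*}
X(k,j):=\{\bx\in X:\ \hx^\top\bb(k,j)=0\},\\
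T_{im}(k,j):=\{\bt\in T:\ \bt^\top\ca(\bx)\bt=0\ \ \forall\bx\in X(k,j)\},\\
N_*(j):=\{k\in P:\ X(k,j)\ne\emptyset\},\\
M(j):=\{k\in P:\ X(k,j)=X\},\qquad N(j):=N_*(j)\setminus M(j).
\end{gather*}
Notice that $M(j)\subset N_*(j)$, and that $T_{im}(k,j)=T_{im}$ for $k\in M(j)$.

\section{Necessary and sufficient conditions: a short proof}

Consider the set
\begin{equation}\label{Om}
\Omega_0:=\{\bt\in T:\ P_+(\btau(j))\not\subset P_+(\bt)\ \ \forall j\in J\}.
\end{equation}
It is a union, possibly empty, of closed faces of $T$, and so it is compact. Every $\bt\in T_{im}$ is a convex combination of the vertices $\btau(j)$, and $P_+(\btau(j))\subset P_+(\bt)$ for each vertex with a positive weight. Therefore
\begin{equation}\label{disj}
\Omega_0\cap T_{im}=\emptyset.
\end{equation}

\begin{proposition}\label{P1}
The feasible set $X$ equals
$$Y:=\{\bx\in\R^n:\ \hx^\top\ba(\bt)\ge0\ \ \forall\bt\in\Omega_0;\ \ \hx^\top\bb(k,j)\ge0\ \ \forall k\in N_*(j),\ \forall j\in J\}.$$
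\end{proposition}
{\bf Proof.} Since $J$ is finite, the set
$$O:=\{\bx\in\R^n:\ \hx^\top\bb(k,j)>0\ \ \forall k\in P\setminus N_*(j),\ \forall j\in J\}$$
is open. By Lemma \ref{L2} and the definition of $N_*(j)$, we have $X\subset Y\cap O$.

Conversely, let $\bx\in Y\cap O$, so that $\ca(\bx)\btau(j)\ge\mathbf 0$ for all $j\in J$. Let $\bt$ minimize the form of $\ca(\bx)$ over $T$, with value $\mu$. If $\bt\in\Omega_0$, then $\mu\ge0$ because $\bx\in Y$. Otherwise $P_+(\btau(j))\subset P_+(\bt)$ for some $j$, and (\ref{FO}) gives $\mu=\bt^\top\ca(\bx)\btau(j)\ge0$. In both cases $\bx\in X$.

Thus the non-empty closed set $X=Y\cap O$ is also open in $Y$. The set $Y$ is convex, hence connected, and so $X=Y$. $\ \Box$

\begin{proposition}\label{P2}
Every valid vector $\bd$ belongs to $\cone\{\ba(\bt),\ \bt\in\Omega_0\}+Q$, where
$$Q:=\cone\bigl(\{\bu\}\cup\{\bb(k,j),\ k\in N_*(j),\ j\in J\}\bigr).$$
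\end{proposition}
{\bf Proof.} The cone $Q$ is finitely generated, and the set
$$W:=\conv\bigl(\{\bd\}\cup\{-\ba(\bt),\ \bt\in\Omega_0\}\bigr)$$
is compact. Suppose that $W\cap Q=\emptyset$. Separation gives a vector $\bz$ such that
\begin{equation}\label{sep}
\bz^\top\bd<0,\qquad \bz^\top\ba(\bt)\ge0\ \ \forall\bt\in\Omega_0,\qquad \bz^\top\bq\ge0\ \ \forall\bq\in Q.
\end{equation}
Take any $\by\in X$. Since the vectors $\ba(\bt)$ and $\bq$ are valid, $\bz+\varepsilon\hy$ also satisfies (\ref{sep}) for small $\varepsilon>0$. Its zeroth coordinate $\bz^\top\bu+\varepsilon$ is positive. Dividing by this coordinate, we obtain a solution of (\ref{sep}) of the form $\hx$. Then $\bx\in Y=X$ and $\hx^\top\bd<0$, contrary to the validity of $\bd$.

Hence $W$ and $Q$ have a common point $\bq$, that is,
\begin{equation}\label{FJ}
\alpha_0\bd=\sum_{i=1}^r\alpha_i\ba(\bt(i))+\bq,\qquad \sum_{i=0}^r\alpha_i=1,
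\end{equation}
where $r\ge0$, $\alpha_0\ge0$, and $\alpha_i>0$, $\bt(i)\in\Omega_0$ for $i=1,\dots,r$. If $\alpha_0=0$, then $r\ge1$ and
$$0=\sum_{i=1}^r\alpha_i\,\bt(i)^\top\ca(\bx)\bt(i)+\hx^\top\bq\qquad\forall\bx\in X.$$
All terms on the right are non-negative, so they vanish and $\bt(1)\in T_{im}$, contrary to (\ref{disj}). Thus $\alpha_0>0$, and it remains to divide the first equality in (\ref{FJ}) by $\alpha_0$. $\ \Box$

\vspace{3mm}

We can now prove the criterion. The equivalence of (i) and (ii) below is Theorem~1 of \cite{Source}, and that of (i) and (iii) is Proposition~3 there.

\begin{theorem}\label{T1}
For a consistent system $\ca(\bx)\in\cop$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] The system yields uniform LP duality.
\item[\rm(ii)] The following two conditions hold:
\begin{align*}
\mathbf{I)}&\quad \bb(k,j)\in\cone\{\ba(\bt),\ \bt\in T_{im}\}&&\forall k\in M(j),\ \forall j\in J,\\
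\mathbf{II)}&\quad \bb(k,j)\in\cone\{\ba(\bt),\ \bt\in T_{im}(k,j)\}&&\forall k\in N(j),\ \forall j\in J.
\end{align*}
\item[\rm(iii)] $\bb(k,j)\in K$ for all $k\in N_*(j)$ and $j\in J$.
\end{enumerate}
\end{theorem}
{\bf Proof.} (i) $\Rightarrow$ (ii). Let $j\in J$ and $k\in N_*(j)$. The vector $\bb(k,j)$ is valid and $X(k,j)\ne\emptyset$, so $\min_{\bx\in X}\hx^\top\bb(k,j)=0$. By Lemma \ref{L1}, $\bb(k,j)$ is a finite sum $\sum_i\alpha_i\ba(\bt(i))$ with $\alpha_i>0$ and $\bt(i)\in T$. For every $\bx\in X(k,j)$, the non-negative numbers $\alpha_i\bt(i)^\top\ca(\bx)\bt(i)$ add up to $\hx^\top\bb(k,j)=0$. Hence all $\bt(i)$ lie in $T_{im}(k,j)$. This gives {\bf I)} when $k\in M(j)$ and {\bf II)} when $k\in N(j)$.

(ii) $\Rightarrow$ (iii). The cones in {\bf I)} and {\bf II)} are contained in $K$.

(iii) $\Rightarrow$ (i). Let $\inf_{\bx\in X}\hx^\top\bd=0$. By Proposition \ref{P2} and (iii), $\bd=\bw+\beta\bu$ with $\bw\in K$ and $\beta\ge0$. Then $\hx^\top\bd\ge\beta$ on $X$, which forces $\beta=0$. Thus $\bd\in K$, and Lemma \ref{L1} applies. $\ \Box$

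\vspace{3mm}

The proof covers the cases $J=\emptyset$ and $\Omega_0=\emptyset$ without change. It does not assume that $X$ is bounded or that $Val(\mathbf P)$ is attained.

\section{Example}

Let $n=2$, $p=3$, $\gamma\ge0$, and
$$\ca(\bx)=\begin{pmatrix}x_1&-1&0\\-1&x_2&x_2-\gamma\\0&x_2-\gamma&0\end{pmatrix}.$$
Here $\bt^\top\ca(\bx)\bt=x_1t_1^2-2t_1t_2+x_2t_2^2+2(x_2-\gamma)t_2t_3$, and therefore
$$X=\{\bx\in\R^2:\ x_1>0,\ x_1x_2\ge1,\ x_2\ge\gamma\}.$$
The form always vanishes at $\be_3$. It has no other zero in $T$ when $\bx\in X$ and $x_1x_2>1$. Consequently,
\begin{gather*}
T_{im}=\{\be_3\},\qquad J=\{1\},\qquad \Omega_0=\{\bt\in T:\ t_3=0\},\qquad M(1)=\{1,3\},\\
\ba(\be_3)=\bb(1,1)=\bb(3,1)=\mathbf 0,\qquad \bb(2,1)=(-\gamma,0,1)^\top,
\end{gather*}
and condition {\bf I)} holds.

If $\gamma>0$, then $(2/\gamma,\gamma)^\top\in X(2,1)$, so $N(1)=\{2\}$ and $T_{im}(2,1)=\{\be_3\}$. Condition {\bf II)} fails, and the system does not yield uniform LP duality.

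If $\gamma=0$, then $N(1)=\emptyset$, and the system yields uniform LP duality. In this case Proposition \ref{P1} discards the inequality $\hx^\top\bb(2,1)=x_2\ge0$, although $\inf_{\bx\in X}x_2=0$. So the discarded inequalities need not hold with a uniform margin, and the connectedness argument does not require one.

\section{On the relationship with earlier results}

The proof of the criterion in \cite{Source} rests on four groups of results. We indicate what becomes of each.
\begin{enumerate}
\item {\it Minimally active solutions.} That proof uses a point $\bx^*\in X$ at which only the immobile indices are active, and an analogous point in each set $X(k,j)$. The construction of such a point in \cite[Theorem~2]{Faces} combines a Slater-type lemma, an averaging step, and an iterative reduction of supports. Here none of these points is needed. Separation uses an arbitrary feasible point, and the resulting identities are evaluated on all of $X$ or $X(k,j)$.

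\item {\it Discretization and LP duality.} Levin's theorem \cite{Levin} is used to replace the semi-infinite problem by a finite LP problem with the same value, whose dual supplies the multipliers. The separation in Proposition \ref{P2} replaces both steps.

\item {\it The structure of $T_{im}$.} The finiteness of $J$ is obtained from the theorem that $T_{im}$ is a finite union of polytopes \cite{KTD}. We use only that distinct vertices have distinct supports.

\item {\it Regularization.} The index set $T$ is replaced by the set $\Omega$ of points at distance at least $\sigma$ from $\conv T_{im}$, for a suitable $\sigma>0$. This requires a metric estimate relating distances to supports \cite[Proposition~1]{Faces}, which definition (\ref{Om}) makes unnecessary. The removal of the never active inequalities, noted in \cite[Remark~1]{Source}, is justified here by connectedness.
\end{enumerate}

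The tools that remain are known. The use of (\ref{FO}) in Proposition \ref{P1} is due to Kostyukova and Tchemisova (\cite[Lemma~1]{Strong}, \cite[Theorem~1]{Faces}), and is related to the copositivity tests of Gaddum \cite{Gaddum} and Dickinson \cite{Dick}. Lemma \ref{L2} is known from \cite{KTD}. Our argument for finiteness is the one in \cite[Lemma~2]{Faces}; for minimal zeros of a single matrix, see Hildebrand \cite{Hild}. The support condition in (\ref{Om}) occurs in \cite{Strong} as the stopping rule of an iterative procedure. That paper also uses the observation that a vanishing combination of valid vectors exposes immobile indices. The separation leading to (\ref{FJ}) follows the classical pattern of John \cite{John}. Proposition \ref{P2} itself is a variant of the strong duality for the regularized problem (see \cite{KTD} and \cite[section~3.2]{Reg}). Our contribution is its direct proof, which removes the machinery listed above from the proof of the criterion.

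\begin{remark}
Proposition \ref{P2} also gives Proposition~1 and Lemma~1 of \cite{Source}, which are used there to reformulate condition {\bf I)}. For $k_0\in M(j_0)$, apply it to the valid vector $-\bb(k_0,j_0)$. Each generator with a positive coefficient must be orthogonal to $\hx$ for all $\bx\in X$. This excludes $\bu$ and, by (\ref{disj}), all $\ba(\bt)$ with $\bt\in\Omega_0$. Hence
$$-\bb(k_0,j_0)\in\cone\{\bb(k,j),\ k\in M(j),\ j\in J\}.$$
In particular, the linear inequalities $\ca(\bx)\btau(j)\ge\mathbf 0$, $j\in J$, already imply $\hx^\top\bb(k_0,j_0)=0$.
\end{remark}

\section{Conclusions}

We have proved the criterion of Kostyukova, Tchemisova and Dudina for every consistent linear copositive system. Necessity is complementary slackness. Sufficiency follows from one separation argument, applied to the faces of the simplex that contain no immobile index. The quadratic structure of the constraints enters only through the first-order condition (\ref{FO}) and its consequences, Lemma \ref{L2} and Proposition \ref{P1}.

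\end{document}
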